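\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\restate}[2]{\medskip\noindent\textbf{Restatement of #1.} {\itshape #2}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ST}{\operatorname{ST}}
\newcommand{\AST}{\operatorname{AST}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\begin{center}
{\LARGE Self-Training Without Error Accumulation\\[4pt] for Gradual Domain Adaptation}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A classifier that is retrained on its own predictions can amplify its mistakes. In gradual domain adaptation, where a classifier follows a drifting distribution through $T$ unlabeled domains, the error of self-training can grow exponentially in $T$. We prove that all growth can be avoided, in polynomial time, when each class is log-concave. The classes may have different, unknown and changing shapes, and the margin between them may be far smaller than their spread. Let $\kappa$ be the ratio of the scale of the data to the margin, and let $\alpha^*$ be the optimal hinge loss. If $\alpha^*$ and the source loss are below an inverse polynomial in $\kappa$, our algorithm has error $O(\kappa^2\alpha^*)+\epsilon$ on every domain, and the number of examples it needs per domain is logarithmic in $T$. The algorithm is self-training with a cap on the average confidence of each class. Without the cap, self-training can reach $98\%$ error on separable log-concave classes, however slow the drift. Without the intermediate domains, no polynomial statistical query algorithm can even cluster the target.
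\end{abstract}

\section{Introduction}

Deployed classifiers see data that changes over time, and new labels are often unavailable. A common remedy is self-training: label the new data with the current model, retrain, and repeat. Each model then learns from the mistakes of its predecessor, so it is unclear how long the process can safely run.

Kumar, Ma and Liang~\cite{kumar} began the theoretical study of this question. They assumed that every domain has a linear classifier with low margin loss, and that the classes move by less than the margin in each step. They bounded the error of gradual self-training after $T$ steps by $e^{O(T)}$ times the sum of the source loss and a sampling term, and they showed that the exponential growth does occur. They then asked which properties of the data allow better control. Their positive answer covers two isotropic Gaussians, with infinite data and an oracle for a non-convex minimization problem.

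Later work gave bounds that grow with the total length of the path~\cite{wang,he}, bounds independent of $T$ for a min-max procedure over restricted families of distributions~\cite{saberi}, and a convergence proof for rotationally symmetric classes~\cite{frei}. It remained open whether an efficient algorithm can follow classes of general shape indefinitely, at a cost polynomial in the inverse margin.

In this paper, \emph{we show that a polynomial-time form of self-training follows any two log-concave classes with low margin loss, and that its error does not depend on the number of domains or the distance travelled}. Log-concave distributions include all Gaussians, uniform distributions on convex bodies, products of exponentials, and the restrictions of these to convex sets. We need no symmetry, smoothness or bound on condition numbers, and the two classes need not resemble each other.

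The difficult case is a margin that is narrow compared with the spread of the classes. A self-training update is driven by the examples inside the current margin, and nearly half of these can have the wrong pseudolabel. A model that cuts through the tail of a class can therefore be a stable fixed point. Its error may be tiny at first, but the drift can then push the whole class across the boundary. We remove these fixed points with two linear constraints. They cap the model's score at the two estimated class means, which we call \emph{anchors}.

\textbf{Our results}: Let $\kappa$ be one plus the ratio of the scale of the data to the margin, and let $\alpha^*$ be the optimal hinge loss. Our main result concerns a single domain (Theorem~\ref{thm:main}). Suppose $\alpha^*$ and the error of a pseudolabeler are below an inverse polynomial in $\kappa$. Wherever the pseudolabeler's mistakes lie, anchored self-training uses only unlabeled data to reach error $O(\kappa^2\alpha^*)+\epsilon$. The pseudolabeler's error does not appear in this bound, so the same bound holds after any number of gradual shifts (Corollary~\ref{cor:main}). In particular, separable classes can be followed with error $\epsilon$ for a number of steps that is exponential in the sample size per domain.

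We also show what the guarantee depends on. Ordinary gradual self-training fails under the same assumptions (Example~\ref{ex:fail}). Clustering the target from scratch takes a superpolynomial number of statistical queries or superpolynomial precision, so \emph{gradual shift has a computational benefit as well as a statistical one} (Example~\ref{ex:sq}). Finally, every algorithm must lose a factor of $\kappa$ over $\alpha^*$, up to a logarithm (Example~\ref{ex:lower}). We leave open the gap between $\kappa$ and $\kappa^2$ for efficient algorithms.

\section{Setup}\label{sec:setup}

\textbf{Gradually shifting distributions:} We use the setting of~\cite{kumar}. The domains $P_0,\dots,P_T$ are distributions of $(X,Y)\in\R^d\times\{-1,1\}$. We are given a model $\theta_0$ trained on the source $P_0$. For each $t\ge1$ we receive a set $S_t$ of $n$ independent unlabeled examples from $P_t$.

\textbf{Models and objectives:} A model $\theta=(w,b)$ has score $M_\theta(x)=w^\top x+b$ and predicts $\sign M_\theta(x)$. Let $\Theta_R=\{(w,b):\|w\|\le R\}$, which corresponds to a geometric margin of $1/R$. Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$. The hinge function is $h(z)=(1-z)_+$ and the ramp function is $r(z)=\min(h(z),1)$. The hinge, ramp and unlabeled losses are
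\[
L_h(\theta,P)=\E\, h(YM_\theta(X)),\qquad L_r(\theta,P)=\E\, r(YM_\theta(X)),\qquad U(\theta,P)=\E\, h(|M_\theta(X)|).
\]
The unlabeled loss measures the mass inside the margin. The classification error satisfies $\Err\le L_r\le L_h$.

\textbf{Baseline methods:} Given a pseudolabeler $\hat y:\R^d\to\{-1,1\}$, one round of self-training over a model class $\Theta$ returns
\[
\ST_\Theta(\hat y,S)\in\argmin_{\theta\in\Theta}\frac1{|S|}\sum_{x\in S}h\big(\hat y(x)M_\theta(x)\big).
\]
\emph{Gradual self-training} sets $\theta_t=\ST_{\Theta_R}(\sign M_{\theta_{t-1}},S_t)$. One can use the ramp in place of the hinge, or run several rounds per domain. \emph{Direct adaptation} refers to any method that uses only the source and unlabeled target data.

\textbf{Anchored self-training:} Our algorithm $\AST(\hat y,S)$ uses the ratio $\kappa$ defined in Section~\ref{sec:assump}. It also uses a radius $\bar B$, a number of rounds $k$ and a batch size $m$, which are set in~\eqref{eq:params}.
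\begin{enumerate}
\item Discard examples of norm above $\bar B$. From the rest, form disjoint batches $S^0,\dots,S^{k+1}$ of size $m$.
\item For $y=\pm1$, let the anchor $\hat\mu_y$ be the mean of the examples $x\in S^0$ with $\hat y(x)=y$.
\item For each pair of caps $a=(a_1,a_{-1})$, both multiples of $\frac14$ in $[\frac12,3\kappa]$, let
\[
\Theta(a)=\big\{\theta\in\Theta_R:\ \tfrac12\le yM_\theta(\hat\mu_y)\le a_y\ \text{ for }y=\pm1\big\}.
\]
If this set is nonempty, compute $\theta^{a,1}=\ST_{\Theta(a)}(\hat y,S^1)$, and then $\theta^{a,j}=\ST_{\Theta(a)}(\sign M_{\theta^{a,j-1}},S^j)$ for $j=2,\dots,k$.
\item Return the model $\theta^{a,k}$ with the smallest empirical unlabeled loss on $S^{k+1}$.
\end{enumerate}
Since scores are affine, $yM_\theta(\hat\mu_y)$ is the model's average confidence on the examples pseudolabeled $y$. There are $O(\kappa^2)$ pairs of caps, and every round is a convex program. For gradual adaptation we set $\theta_t=\AST(\sign M_{\theta_{t-1}},S_t)$. Only the model is carried from one domain to the next.

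\section{Theory for the log-concave setting}\label{sec:theory}

We first show that log-concavity does not rescue gradual self-training. We then give our guarantee for anchored self-training, and examine which parts of it are necessary. Appendix~\ref{sec:proofs} contains the proofs.

\subsection{Assumptions}\label{sec:assump}

We call a domain $P$ \emph{regular} if it satisfies the following three assumptions.

\textbf{Log-concave classes assumption}: For each $y$, the law of $X$ given $Y=y$ has a log-concave density on some affine subspace of $\R^d$.

\textbf{Bounded data assumption}: For each $y$ and each unit vector $v$,
\[
P(Y=y)\ge\pi,\qquad \E[(v^\top X)^2\mid Y=y]\le\sigma^2,\qquad \E[\|X\|^2\mid Y=y]\le B^2 .
\]

\textbf{$\alpha^*$-separation assumption}: Some $\theta^*\in\Theta_R$ has $L_h(\theta^*,P)\le\alpha^*$.

\medskip
The parameters are shared by all domains, while $\theta^*$ may vary. We set
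\[
\kappa=1+\sigma R,\qquad \beta=c_0\pi^2/\kappa^5,
\]
where $c_0>0$ is a sufficiently small absolute constant. The number $\beta$ is the amount of pseudolabel error that we can correct.

\textbf{Gradual shift assumption}: There is $\rho<1/R$ such that, for all $t$ and $y$, the laws of class $y$ under $P_{t-1}$ and $P_t$ have a coupling $(X,X')$ with $\Pr(\|X-X'\|>\rho)\le\beta/2$.

\medskip
This holds whenever the classes move by at most $\rho$ in Wasserstein-infinity distance, as in~\cite{kumar}. It also lets a small fraction of points move arbitrarily far, and it lets the class proportions change. Kumar et al.\ state separation with the ramp loss. For log-concave classes, a model with ramp loss $\alpha<\pi/e$ has hinge loss at most $9\kappa\alpha$ (see the remark after Lemma~\ref{lem:tail}). Our results therefore apply to their definition with one more factor of $\kappa$.

\subsection{Gradual self-training fails on log-concave classes}

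One might hope that self-training corrects itself once the classes are log-concave and the drift is slow enough. This is false even in the plane.

\newcommand{\failText}{For every $\rho\in(0,1)$ and every sufficiently large $s_0$, there are regular domains $P_0,\dots,P_T$ in $\R^2$ with $R=1$, $\pi=\frac12$, $\kappa=O(s_0)$ and $\alpha^*=0$, in which each class is translated by at most $\rho$ per step, and a source model with ramp loss $e^{-\Omega(s_0)}$, such that gradual self-training has error above $0.98$ on $P_T$. This holds with infinite unlabeled data, with the hinge or the ramp loss, and with any number of rounds per domain.}
\begin{example}\label{ex:fail}\failText\end{example}

In the example, one feature separates the classes perfectly. A second feature has much larger values, and it has the wrong sign on an exponential tail. A model that uses the second feature is trapped, because rotating it toward the first feature initially puts more mass in the margin. The trap persists while the second feature becomes useless.

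\subsection{Anchored self-training removes the accumulated error}

Our main theorem says that, below the threshold $\beta$, the guarantee for anchored self-training does not depend on the quality of the pseudolabels.

\newcommand{\mainText}{There is an absolute constant $C_0\ge1$ such that the following holds. Let $P$ be a regular domain with $\alpha^*\le\beta$, and let $\hat y$ be any classifier with error at most $\beta$ on $P$. Let $0<\epsilon\le\beta$ and $0<\delta\le\frac12$. Given a set $S$ of
\[
n=\widetilde O\big(\kappa^8(1+BR)^5\epsilon^{-2}\big)\cdot\log(1/\delta)
\]
unlabeled examples from $P$, the algorithm $\AST(\hat y,S)$ runs in time polynomial in $n$ and $d$. With probability at least $1-\delta$, it returns $\theta\in\Theta_R$ with
\[
\Err(\theta,P)\le L_r(\theta,P)\le C_0\kappa^2\alpha^*+\epsilon .
\]}
\begin{theorem}\label{thm:main}\mainText\end{theorem}

Here $\widetilde O$ hides logarithmic factors in $\kappa$, $1+BR$ and $1/\epsilon$. We have not optimized the exponents in $n$ and $\beta$.

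We sketch the proof. Fix a class, and let $F=YM_\theta(X)$ and $G=YM_{\theta^*}(X)$ be the signed scores of the current model and the optimal model. Suppose for now that $G\ge1$ always. Moving $\theta$ slightly toward $\theta^*$ raises the signed score of each example in the margin by an amount proportional to $G-F\ge0$. This lowers the pseudolabel loss where $F\in[0,1]$ and raises it where $F\in[-1,0]$. The net gain is therefore proportional to
\[
Q([0,1])-Q([-1,0]),\qquad\text{where } Q(A)=\E\big[(G-F)_+\one\{F\in A\}\big].
\]

The central observation is that $Q$ is itself a log-concave measure, because the positive part of an affine function is log-concave. So the gain is positive if the peak of $Q$ lies to the right of the margin. This fails in Example~\ref{ex:fail}: the current model is more confident than $\theta^*$ on the bulk of the class, and the weight $(G-F)_+$ vanishes there. The right cap forces $\E F\le\E G+\frac12$, and we show that this places enough of the mass of $Q$ to the right.

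As a result, self-training under the right caps decreases $U$ geometrically until it reaches $O(\kappa\alpha^*)$. The algorithm does not know these caps, so it tries them all. It can select a run without labels, because any model that puts the class means on the correct sides has error $O(\kappa U)$.

A model with low ramp loss is still an accurate pseudolabeler after one gradual shift. We can therefore apply the theorem in each domain in turn.

\newcommand{\corText}{Let $P_0,\dots,P_T$ be regular and satisfy the gradual shift assumption. Suppose that $L_r(\theta_0,P_0)$ and $C_0\kappa^2\alpha^*+\epsilon$ are both at most $\frac12\pi(1-\rho R)\beta$, where $\theta_0\in\Theta_R$ and $\epsilon>0$. Let $0<\delta\le\frac12$, and set $\theta_t=\AST(\sign M_{\theta_{t-1}},S_t)$ with $n=\widetilde O(\kappa^8(1+BR)^5\epsilon^{-2})\cdot\log(T/\delta)$. Then with probability at least $1-\delta$,
\[
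\Err(\theta_t,P_t)\le L_r(\theta_t,P_t)\le C_0\kappa^2\alpha^*+\epsilon\qquad\text{for all }1\le t\le T.
\]}
\begin{corollary}\label{cor:main}\corText\end{corollary}

For comparison, the distribution-free bound of~\cite{kumar} multiplies the source loss and the sampling error by $(2/(1-\rho R))^{T+1}$. In Corollary~\ref{cor:main}, the source loss and $\rho$ appear only in the hypothesis, and $T$ appears only through a union bound.

\subsection{What the guarantee depends on}

\textbf{The intermediate domains}: If the target consists of two separated log-concave classes, why not cluster it directly? The next example shows that this is computationally hard in the statistical query model. A query with tolerance $\tau$ is a function $f:\R^d\to[-1,1]$, and an oracle answers with any number within $\tau$ of $\E_{P_T}f(X)$.

\newcommand{\sqText}{For every integer $j\ge2$ there are constants $R,T$ with the following property. For every $d\ge2$ there is a random sequence $P_0,\dots,P_T$ of regular domains, with a fixed source, that satisfies the gradual shift assumption with $\alpha^*=0$, $\pi=\frac12$, $\sigma=1$, $B=\sqrt d$ and $\rho=1/(2R)$. Consider any algorithm that knows $P_0$ and makes at most $d^{j/8}$ queries of tolerance $d^{-j/8}$ to the unlabeled target. For some valid oracle, its classifier has target error in $[0.49,0.51]$ with probability $1-o(1)$ as $d\to\infty$.}
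\begin{example}\label{ex:sq}\sqText\end{example}

Thus direct adaptation cannot recover the classes even up to swapping their names. On the same instances, the cost in Corollary~\ref{cor:main} is a polynomial in $d$ whose degree does not depend on $j$.

\textbf{A small margin loss}: The requirement that $\alpha^*$ be below an inverse polynomial in $\kappa$ cannot be dropped. Let $X$ be uniform on the unit disk, and label it by a slowly rotating diameter. Then $\alpha^*=O(1/\kappa)$, but the unlabeled data carries no information about the rotation.

\textbf{The approximation factor}: Even when $\alpha^*$ is very small, error $O(\alpha^*)$ is unattainable under our assumptions.

\newcommand{\lowerText}{There are absolute constants $c,C>0$ such that for all $R,\ell\ge1$ there are two gradually shifting sequences of regular domains with $\pi=\frac14$, $\kappa\le3\ell R$ and $\alpha^*=Ce^{-\ell}/R$. They have the same source and the same unlabeled distributions, and every classifier has average error at least $c\kappa\alpha^*/\ell$ over the two targets.}
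\begin{example}\label{ex:lower}\lowerText\end{example}

Here $\ell\le\log(C/\alpha^*)$, and the example uses our allowance for changing class proportions. The lower bound is tight up to this logarithm if computation is ignored. Indeed $U(\theta^*,P)\le\alpha^*$, so Step 5 in the proof of Theorem~\ref{thm:main} gives error $O(\kappa\alpha^*)+\epsilon$ for a global minimizer of the empirical unlabeled loss over $\bigcup_a\Theta(a)$.

\section{Related work}

\textbf{Gradual domain adaptation} was first analyzed by Kumar et al.~\cite{kumar}. We use their model, and their argument that a margin protects pseudolabels for one step. Wang et al.~\cite{wang} and He et al.~\cite{he} give bounds with an additive term of order $T\Delta+T/\sqrt n$, where $\Delta$ is the average shift. These need no shape assumption, but they are vacuous on long paths even for separable classes. Saberi et al.~\cite{saberi} eliminate error propagation for isotropic Gaussians and for a family of expandable distributions. Their general method solves a min-max problem over a constrained Wasserstein ball, and its bound has an additive term proportional to the shift per step. To our knowledge, Corollary~\ref{cor:main} is the first polynomial-time guarantee for general log-concave classes whose error does not grow with $T$.

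\textbf{Self-training} descends on an unlabeled objective~\cite{amini}. For the hinge loss this is the unlabeled part of the transductive SVM objective~\cite{joachims}. Chapelle and Zien~\cite{chapelle} balance the classes in that objective by fixing the mean score over all unlabeled examples. Our caps are also linear constraints on mean scores, but there is one for each class and we search over their values.

The closest convergence result is due to Frei et al.~\cite{frei}. For two translates of a rotationally symmetric distribution, they show that self-training takes a linear pseudolabeler with small constant error to the Bayes error. Their bound is sharper than ours in that model, and it allows more overlap between the classes. Chen et al.~\cite{chen} show that self-training removes independent Gaussian spurious features when the other features are a mixture of strongly log-concave, log-smooth distributions. Wei et al.~\cite{wei} show that minimizers of a consistency-regularized objective correct pseudolabels when the classes expand. Lemma~\ref{lem:tail} is a standard one-dimensional form of expansion. Our main addition is Lemma~\ref{lem:descent}, which shows that a model with low unlabeled loss can be found efficiently.

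\textbf{Learning with label noise} is related because pseudolabels can be viewed as adversarially corrupted labels. Under a log-concave marginal, efficient algorithms achieve error proportional to the noise rate~\cite{abl,dktz}, and such a factor compounds when applied repeatedly. Talwar~\cite{talwar} and Shen~\cite{shen} achieve error far below the noise rate for mixtures of log-concave distributions with a margin. They tolerate a constant noise rate, but they need a margin larger than the standard deviation of the components. Theorem~\ref{thm:main} achieves error far below the noise rate for any margin, at an inverse polynomial noise rate.

\textbf{Clustering} without labels is efficient for some well-separated or structured families~\cite{bv,cao}. Example~\ref{ex:sq} is an instance of the hidden-direction moment-matching construction of Diakonikolas, Kane and Stewart~\cite{dks}.

\appendix
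\section{Proofs for Section~\ref{sec:theory}}\label{sec:proofs}

We write $\E[Z;A]$ for $\E[Z\one_A]$ and $\|Z\|_2$ for $(\E Z^2)^{1/2}$. The letters $c,C$ denote positive absolute constants. They may change from line to line, and they do not depend on $c_0$.

\restate{Example~\ref{ex:fail}}{\failText}

\begin{proof}
Let $A=1000$. Let $Y$ be uniform and $X=Y\cdot(1,Z)$, where $Z$ is independent of $Y$ and has density $A^{-1}e^{(z-s)/A}$ on $(-\infty,s]$. The parameter $s$ decreases from $s_0$ to $10$ in steps of size at most $\rho$. Both classes are log-concave, we can take $\sigma=B=O(s_0)$, and the model $((1,0),0)$ has zero hinge loss throughout. The source model is $((0,1),0)$. Its ramp loss is at most $\Pr(Z<1)=e^{-(s_0-1)/A}$.

A model with $w_2>0$ has $YM_\theta(X)=w_2(Z-\tau_Y)$, with thresholds $\tau_y=-(w_1+yb)/w_2$. Put
\[
\bar\tau=\frac{\tau_1+\tau_{-1}}2,\qquad \Delta=\frac{\tau_1-\tau_{-1}}2,\qquad \nu=\sqrt{1+\bar\tau^2}.
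\]
The rescaled model $\bar\theta=\theta/\|w\|$ makes the same predictions, and its second weight is $1/\nu$. If $\tau_y+\nu\le10$ for both $y$, direct integration gives $U(\bar\theta)=p_s\Psi(\theta)$, where
\[
p_s=A^{-1}e^{-s/A},\qquad \Psi(\theta)=\nu J(\nu/A)\,e^{\bar\tau/A}\cosh(\Delta/A),\qquad J(x)=\int_{-1}^1(1-|z|)e^{xz}\,dz .
\]
The function $J$ is increasing on $[0,\infty)$, and $\Psi$ does not depend on $s$. We show that every iterate satisfies
\begin{equation}\label{eq:trap}
w_2>0,\qquad |\tau_1|,|\tau_{-1}|\le2,\qquad \Psi(\theta)\le J(1/A).
\end{equation}

The source model satisfies~\eqref{eq:trap}. Suppose $\theta$ does, and let $\theta'$ result from one round of self-training on any of the domains. Since $\bar\theta$ is feasible, the pseudolabel loss of $\theta'$ is at most $U(\bar\theta)\le1.01p_s$. For both the hinge and the ramp, this loss bounds $U(\theta')$. It also bounds the probability that $\theta'$ and $\theta$ disagree.

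The density of $Z$ on $[-10,10]$ is at least $0.99p_s$. So in each class, the two models disagree on a subset of $[-10,10]$ of length at most $2.1$. If $w_2'\le0$, they would disagree on all of $[-10,\tau_y)$ or all of $(\tau_y,10]$, which is impossible. Hence $w_2'>0$ and $|\tau_y'|\le4.1$, so the formula for $U$ applies to $\bar\theta'$. Now $U(\bar\theta')\le U(\theta')\le U(\bar\theta)$ gives $\Psi(\theta')\le J(1/A)$. Since $J(\nu'/A)\ge J(1/A)$,
\[
\tfrac12\log(1+\bar\tau'^2)+\bar\tau'/A+\log\cosh(\Delta'/A)\le0 .
\]
The first term is then at most $0.0041$, so $|\bar\tau'|\le0.1$. In this range the first two terms sum to at least $\bar\tau'^2/4+\bar\tau'/A\ge-1/A^2$, and the third is at least $\Delta'^2/(3A^2)$. Thus $\Delta'^2\le3$ and $|\tau'_y|\le0.1+\sqrt3<2$. This proves~\eqref{eq:trap} for $\theta'$.

On the target $s=10$, so the error is at least $\Pr(Z<-2)=e^{-12/A}>0.98$.
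\end{proof}

\restate{Theorem~\ref{thm:main}}{\mainText}

We use three classical facts. Let $\omega(p)=p\log(e/p)$, with $\omega(0)=0$. This function is increasing and concave on $[0,1]$.
\begin{itemize}
\item[(F1)] \cite{prekopa,borell} Log-concave measures are closed under affine maps and under multiplication by log-concave functions. Integrating a jointly log-concave function of $(x,z)$ against a log-concave measure in $z$ gives a log-concave function of $x$. A log-concave measure $Q$ on $\R$ satisfies $Q((1-t)I+tJ)\ge Q(I)^{1-t}Q(J)^t$ for intervals $I,J$ and $t\in[0,1]$.
\item[(F2)] \cite{lv} A real log-concave random variable $Z$ satisfies $\Pr(Z\ge\E Z)\ge1/e$.
\item[(F3)] \cite{borell} If $Z$ is the norm of a log-concave random vector, then $\|Z\|_2\le C\,\E Z$ and $\Pr(Z>s\|Z\|_2)\le Ce^{-cs}$. Integrating the tail gives $\E[Z;A]\le C\|Z\|_2\,\omega(\Pr(A))$ for every event $A$.
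\end{itemize}

The first lemma says that a log-concave class cannot put much mass on the wrong side of the boundary without putting mass in the margin.

\begin{lemma}[Unlabeled loss controls error]\label{lem:tail}
Let $Z$ be a real log-concave random variable with $\E Z>0$ and standard deviation at most $K$, where $K\ge1$. Then
\[
\Pr(Z\le0)\le72K\,\E\, h(|Z|)\qquad\text{and}\qquad \E Z_-\le9K\Pr(Z\le0).
\]
\end{lemma}

\begin{proof}
We may assume that $Z$ is not constant. Its distribution function $\Phi$ is then continuous, and it is log-concave by (F1). By (F2), $\Phi(\E Z)\le1-1/e$. By Chebyshev's inequality, $\Phi(\E Z+3K)\ge8/9$. So $\log\Phi$ increases by more than $1/3$ between these points, and concavity gives
\begin{equation}\label{eq:tail}
\Phi(-u)\le\Phi(0)e^{-u/(9K)}\qquad\text{for all }u\ge0.
\end{equation}
Integrating over $u$ proves the second claim. For the first,
\[
\E\, h(|Z|)\ge\tfrac12\big(\Phi(0)-\Phi(-\tfrac12)\big)\ge\tfrac12\Phi(0)\big(1-e^{-1/(18K)}\big)\ge\frac{\Phi(0)}{72K}.\qedhere
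\]
\end{proof}

We remark that~\eqref{eq:tail} and the second claim do not use $K\ge1$. If $\theta\in\Theta_R$ has ramp loss $\alpha<\pi/e$, then by (F2) its signed score has positive mean in each class. Since $h(z)=r(z)+z_-$, the second claim with $K=\sigma R$ bounds its hinge loss by $(1+9\sigma R)\alpha\le9\kappa\alpha$.

The next lemma is the core of the proof. In it, $F$ and $G$ stand for the signed scores of the current and optimal models on one class. The left side of~\eqref{eq:descent} is the pseudolabel loss after moving a fraction $\eta$ of the way toward the optimal model.

\begin{lemma}[Descent under a cap]\label{lem:descent}
There is an absolute constant $c_1\in(0,1)$ such that the following holds for all $K,D\ge1$. Let $(F,G)$ be a log-concave random vector in $\R^2$, and put $H=G-F$ and $p=\Pr(F\le0)$. Suppose that
\[
\E F>0,\qquad \|F\|_2\le K,\qquad \E H\ge-\tfrac12,\qquad |H|\le D\ \text{a.s.},\qquad \omega(p)\le c_1/K^2 .
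\]
Then for $0<\eta\le c_1/(KD)$,
\begin{equation}\label{eq:descent}
\E\, h\big(\sign(F)(F+\eta H)\big)\le\Big(1-\frac{c_1\eta}K\Big)\E\, h(|F|)+6\eta\,\E\, h(G).
\end{equation}
\end{lemma}

\begin{proof}
The variable $F$ either has a density or is a positive constant, so $\Pr(F=0)=0$. Put $\alpha=\E\, h(G)$, $\zeta=\eta D$, and
\[
Q(A)=\E[H_+;F\in A],\qquad I=[-1-\zeta,0],\qquad I'=[0,1-\zeta].
\]
By (F1), $Q$ is a log-concave measure. Let $N=\lceil C_1K\rceil$, for an absolute constant $C_1$ chosen in Step 1, and let $\lambda=1/(2N+2)$. For small enough $c_1$ we have $\zeta\le\lambda/2$. Steps 1 and 2 show that
\begin{equation}\label{eq:growth}
(1+\lambda)Q(I)\le Q(I')+4\alpha .
\end{equation}
This is immediate if $Q(I)\le2\alpha$. So in those two steps we assume that $W:=Q((-\infty,0])\ge Q(I)>2\alpha$.

\textbf{Step 1 ($Q$ has much more mass to the right of zero)}: Define
\[
\Gamma(x)=\E[(H-x)_+;F\le N].
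\]
This function is log-concave by (F1), and $\Gamma(0)=Q((-\infty,N])$. We bound it from below at $\pm\frac12$.

Let $V=H+\frac12$. Since $\E V\ge0$, (F3) gives $\E V_+\ge\frac12\E|V|\ge c\|V\|_2$. By the Cauchy--Schwarz and Markov inequalities, $\E[V_+;F>N]\le\|V\|_2K/N$. Taking $C_1$ large therefore gives $\Gamma(-\frac12)\ge c\|V\|_2$. Also $H_+\le|V|$, so (F3) gives $W\le C\|V\|_2\,\omega(p)$. Hence
\[
\Gamma(-\tfrac12)\ge cW/\omega(p).
\]
On the event $F\le0$ we have $H\ge G\ge1-h(G)$, which implies $H_+\le2(H-\frac12)_++h(G)$. Taking expectations over this event gives $W\le2\Gamma(\frac12)+\alpha$, and so
\[
\Gamma(\tfrac12)\ge W/4 .
\]
By log-concavity,
\[
\Gamma(0)\ge\sqrt{\Gamma(-\tfrac12)\Gamma(\tfrac12)}\ge\frac{cW}{\sqrt{\omega(p)}}\ge\frac{cKW}{\sqrt{c_1}}\ge(4N+1)W
\]
for small enough $c_1$. Thus $Q([0,N])\ge4NW$.

\textbf{Step 2 ($Q$ grows across the margin)}: Split $[0,N]$ into $2N$ intervals of length $\frac12$. One of them, $J=[x,x+\frac12]$, has $Q(J)\ge2W\ge2Q(I)$. Let $t=(1+\zeta)/(1+\zeta+x)$, so that $2\lambda\le t\le1$. The interval $(1-t)I+tJ$ has left endpoint $0$. Its length is
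\[
(1-t)(1+\zeta)+t/2\le1+\zeta-t/2\le1-\zeta,
\]
so it lies in $I'$. By (F1),
\[
Q(I')\ge Q(I)^{1-t}Q(J)^t\ge2^tQ(I)\ge(1+\lambda)Q(I).
\]
This proves~\eqref{eq:growth}.

\textbf{Step 3 (Change in loss)}: Let $\Delta=h(\sign(F)(F+\eta H))-h(|F|)$, and recall that $|\eta H|\le\zeta$. There are four cases.
\begin{itemize}
\item If $F<-1-\zeta$, both losses vanish and $\Delta=0$.
\item If $F\in I$, then $\Delta\le\eta H_+$, since $h$ is non-increasing and $1$-Lipschitz.
\item If $F\in I'$, both arguments of $h$ are at most $1$, so $\Delta=-\eta H$. Here $H_-\le h(G)$, so $\Delta\le-\eta H_++\eta h(G)$.
\item If $F>1-\zeta$, convexity of $h$ gives $\Delta\le-\eta h(F)+\eta h(G)$.
\end{itemize}
Writing $v=\E[h(F);F>1-\zeta]$, we obtain
\[
\E\Delta\le\eta\big(Q(I)-Q(I')-v+\alpha\big).
\]
Multiply~\eqref{eq:growth} by $1-\lambda/3$ and use $(1-\lambda/3)(1+\lambda)\ge1+\lambda/3$. This gives $Q(I)-Q(I')\le-\frac\lambda3(Q(I)+Q(I'))+4\alpha$, and therefore
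\[
\E\Delta\le-\frac{\eta\lambda}3\big(Q(I)+Q(I')+v\big)+5\eta\alpha .
\]
Finally, $h(|F|)\le h(F)\le H_++h(G)$ everywhere, so $\E\, h(|F|)\le Q(I)+Q(I')+v+\alpha$. Hence $\E\Delta\le-\frac{\eta\lambda}3\E\, h(|F|)+6\eta\alpha$. Since $\lambda/3\ge c_1/K$ for small enough $c_1$, this proves~\eqref{eq:descent}.
\end{proof}

It remains to check that one run of the algorithm meets the hypotheses of Lemma~\ref{lem:descent} in every round, and to account for sampling.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $C_2$ a large absolute constant, set
\begin{equation}\label{eq:params}
\begin{gathered}
\bar B=C_2B\log\frac1\epsilon,\qquad K=3\kappa,\qquad D=1+4R\bar B,\qquad \eta=\frac{c_1}{KD},\qquad q=\frac{c_1\eta}{K},\\
\xi=\frac{q\epsilon}{500K},\qquad k=1+\Big\lceil\frac1q\log\frac1\xi\Big\rceil,\qquad m=\Big\lceil\frac{C_2D^2}{\xi^2}\log\frac{k\kappa}\delta\Big\rceil,\qquad n=4(k+2)m .
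\end{gathered}
\end{equation}
Then $1/q=O(\kappa^2D)$ and $1/\xi=O(\kappa^3D/\epsilon)$, which gives the stated sample size.

\textbf{Step 1 (Truncation and sampling)}: By (F3), each class has mass at most $\epsilon/2$ outside the ball of radius $\bar B$. With probability at least $1-\delta/3$, enough examples survive to fill the batches. They are independent draws from $P$ conditioned on the ball.

Conditioning preserves log-concavity of the classes. It worsens $\pi$, $\sigma$, $\alpha^*$ and the error of $\hat y$ by a factor of at most $1.1$, and it changes any ramp loss by at most $\epsilon/2$. From now on all population quantities refer to the conditioned distribution. It suffices to prove $L_r(\theta)\le C\kappa^2\alpha^*+\epsilon/2$.

Every model in every $\Theta(a)$ has scores of opposite signs at the two anchors, so it has $|b|\le R\bar B$. Its scores are thus at most $D/2$ in absolute value. The standard Rademacher bound for Lipschitz losses of linear models~\cite{bm} then says that, for a fixed pseudolabeler, the empirical and population losses differ uniformly by at most $CD\sqrt{\log(2/\delta')/m}$ with probability $1-\delta'$. The same holds for $U$.

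The pseudolabeler and the constraints in each round depend only on earlier batches. By a union bound over the $O(k\kappa^2)$ rounds and the final selection, all these deviations are at most $\xi/4$ with probability $1-\delta/3$. On this event, each iterate minimizes its population pseudolabel loss over $\Theta(a)$ to within $\xi$, even if the empirical problem is only solved to within $\xi/2$.

\textbf{Step 2 (Anchors)}: Let $\mu_y=\E[X\mid Y=y]$ and $\tilde\mu_y=\E[X\mid\hat y(X)=y]$. For a unit vector $v$ we have $\E[v^\top(X-\mu_y);Y=y]=0$. Therefore
\[
\Pr(\hat y(X)=y)\,|v^\top(\tilde\mu_y-\mu_y)|\le\E\big[|v^\top(X-\mu_y)|;\hat y(X)\ne Y\big]\le C\sigma\,\omega(\beta).
\]
The last step applies (F3) in each class and uses the concavity of $\omega$. Since $\Pr(\hat y(X)=y)\ge\pi/2$, we get $R\|\tilde\mu_y-\mu_y\|\le C\kappa\,\omega(\beta)/\pi\le\frac1{16}$ for small $c_0$.

Next, $m\ge C_2D^2\pi^{-1}\log(1/\delta)$. By the Chernoff bound and concentration of means of bounded vectors, $R\|\hat\mu_y-\tilde\mu_y\|\le\frac1{16}$ for both $y$ with probability $1-\delta/3$. Thus
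\begin{equation}\label{eq:anchor}
|M_\theta(\hat\mu_y)-M_\theta(\mu_y)|\le\tfrac18\qquad\text{for all }\theta\in\Theta_R .
\end{equation}

\textbf{Step 3 (The right caps)}: By~\eqref{eq:anchor}, every $\theta$ in every $\Theta(a)$ has $yM_\theta(\mu_y)\ge\frac38$. The optimal model has $yM_{\theta^*}(\mu_y)\ge1-2\alpha^*/\pi\ge0.95$. All of these models have scores of opposite signs at $\mu_1$ and $\mu_{-1}$, so they have $|b|\le1.1\sigma R$. Consequently, in each class,
\begin{equation}\label{eq:moment}
\E[YM_\theta(X)\mid Y]>0\qquad\text{and}\qquad\E[M_\theta(X)^2\mid Y]^{1/2}\le2.2\sigma R\le K .
\end{equation}

Let $a^*_y$ be $yM_{\theta^*}(\hat\mu_y)$ rounded up to a multiple of $\frac14$. Then $0.8\le yM_{\theta^*}(\hat\mu_y)\le a_y^*\le2.2\sigma R+\frac38\le3\kappa$. So the algorithm tries $a^*$, and $\theta^*\in\Theta(a^*)$. Applying~\eqref{eq:anchor} twice shows that every $\theta\in\Theta(a^*)$ satisfies
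\begin{equation}\label{eq:cap}
yM_{\theta^*}(\mu_y)-yM_\theta(\mu_y)\ge yM_{\theta^*}(\hat\mu_y)-a^*_y-\tfrac14\ge-\tfrac12 .
\end{equation}

\textbf{Step 4 (Contraction)}: Let $u_j=U(\theta^{a^*,j})$. The hinge loss of a model on any labeling is at least its unlabeled loss. In the first round we compare with $\theta^*$, using $h(-z)\le h(z)+2|z|$, (F3) and~\eqref{eq:moment}:
\[
u_1\le L_h(\theta^*)+2\,\E\big[|M_{\theta^*}(X)|;\hat y(X)\ne Y\big]+\xi\le C\kappa\,\omega(\beta).
\]
Define
\[
u_\infty=\frac{7\eta\alpha^*+\xi}q=\frac{7K\alpha^*}{c_1}+\frac{\epsilon}{500K}.
\]
Since $\alpha^*,\epsilon\le\beta$, both $u_1$ and $u_\infty$ are at most $\bar u=C\kappa\,\omega(\beta)$. We claim that
\begin{equation}\label{eq:rec}
u_j\le\bar u\quad\Longrightarrow\quad u_{j+1}\le(1-q)u_j+qu_\infty .
\end{equation}

To prove this, put $\theta=\theta^{a^*,j}$. Condition on a class, and let $F=YM_\theta(X)$ and $G=YM_{\theta^*}(X)$. By Lemma~\ref{lem:tail} and~\eqref{eq:moment}, $p=\Pr(F\le0)\le C\kappa^2\omega(\beta)/\pi$. Using $\beta\log^2(e/\beta)\le C\beta^{4/5}$, we get
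\[
\omega(p)\le\frac{C\kappa^2}\pi\,\beta\log^2\frac e\beta\le\frac{Cc_0^{4/5}}{\kappa^2}\le\frac{c_1}{K^2}
\]
for small $c_0$. The other hypotheses of Lemma~\ref{lem:descent} follow from~\eqref{eq:moment}, \eqref{eq:cap} and the bound $D/2$ on scores.

The model $(1-\eta)\theta+\eta\theta^*$ lies in the convex set $\Theta(a^*)$. Averaging~\eqref{eq:descent} over the two classes shows that its loss on the pseudolabels of $\theta$ is at most $(1-q)u_j+7\eta\alpha^*$. The loss of the next iterate exceeds this bound by at most $\xi$, which proves~\eqref{eq:rec}. By induction, $u_j\le\bar u$ for all $j$, and
\[
u_k\le(1-q)^{k-1}+u_\infty\le\xi+u_\infty .
\]

\textbf{Step 5 (Selection)}: The returned model $\theta$ has $U(\theta)\le u_k+\xi\le7K\alpha^*/c_1+3\epsilon/(500K)$. It belongs to some $\Theta(a)$, so it satisfies~\eqref{eq:moment}. Since $r(z)\le h(|z|)+\one\{z\le0\}$, applying Lemma~\ref{lem:tail} in each class gives
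\[
L_r(\theta)\le73K\,U(\theta)\le C\kappa^2\alpha^*+\epsilon/2 .
\]

\textbf{Running time}: The algorithm evaluates $\hat y$ on two batches and solves $O(k\kappa^2)$ convex programs to accuracy $\xi/2$, which the ellipsoid method does in polynomial time. Runs whose feasible sets are empty or too thin for that method can be dropped, since the proof only needs the run $a^*$ to be present. After rescaling so that $R=1$, the set $\Theta(a^*)$ contains a ball of radius $c/D$ around $\frac34\theta^*$, so this run is kept.
\end{proof}

\restate{Corollary~\ref{cor:main}}{\corText}

\begin{proof}
Let $\bar\alpha=\frac12\pi(1-\rho R)\beta$, and suppose $L_r(\theta_{t-1},P_{t-1})\le\bar\alpha$. We bound the error of $\theta_{t-1}$ on $P_t$ as in~\cite{kumar}. Fix a class $y$, and take the coupling $(X,X')$ from the gradual shift assumption. If $X'$ is misclassified, then either $\|X-X'\|>\rho$ or $yM_{\theta_{t-1}}(X)\le\rho R$. The first event has probability at most $\beta/2$. On the second, the ramp loss is at least $1-\rho R$, so by Markov's inequality it has probability at most $\bar\alpha/(\pi(1-\rho R))=\beta/2$.

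Hence $\theta_{t-1}$ has error at most $\beta$ on each class of $P_t$, and so on $P_t$. It is independent of $S_t$. Theorem~\ref{thm:main}, with failure probability $\delta/T$, gives $L_r(\theta_t,P_t)\le C_0\kappa^2\alpha^*+\epsilon\le\bar\alpha$. Induction and a union bound finish the proof.
\end{proof}

\restate{Example~\ref{ex:sq}}{\sqText}

\begin{proof}
We cut a thin slab out of a Gaussian and repair its low-order moments, keeping both halves log-concave. We then hide the direction of the slab as in~\cite{dks}.

\textbf{Step 1 (One dimension)}: Let $\varphi$ be the standard Gaussian density. Fix a nonzero, smooth, even function $\chi\ge0$ supported in $\{1\le|u|\le2\}$. For $\gamma\in(0,1)$, let $p_\gamma$ be the polynomial of degree at most $j$ that satisfies
\[
\int u^i\,\chi p_\gamma\varphi\,du=\int_{-\gamma}^\gamma u^i\varphi\,du\qquad\text{for }0\le i\le j.
\]
The matrix of this linear system is positive definite and independent of $\gamma$. So $p_\gamma$ is unique and even, and it tends to $0$ with $\gamma$. Put $g(u)=\one\{|u|\ge\gamma\}(1+\chi(u)p_\gamma(u))$. Fix $\gamma$ so small that $1+\chi p_\gamma>0$ and $(\log(1+\chi p_\gamma))''\le1$. Then $g\varphi$ is an even probability density, it is log-concave on each half-line, and its first $j$ moments are those of $\varphi$.

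\textbf{Step 2 (The domains)}: For a unit vector $v$, let $P^v$ give $X$ the density $g(v^\top x)$ with respect to $\mathcal N(0,I)$, and let $Y=\sign(v^\top X)$. The classes are log-concave and balanced, and $\E[XX^\top\mid Y]=I$. With $R=1/\gamma$, the model $(Rv,0)$ has zero hinge loss.

The source is $P^{e_1}$, and the target is $P^v$ for a uniformly random $v$. We rotate $e_1$ to $v$ in $T$ equal steps. Each step moves $X$ by at most $4/T$ times the norm of its projection onto the plane of rotation, and this norm has second moment $2$ in each class. By Markov's inequality, the gradual shift assumption holds for some $T$ that depends only on $j$.

\textbf{Step 3 (Queries)}: Take inner products in $L^2$ of the standard Gaussian measure. Suppose $\psi:\R\to\R$ is bounded and orthogonal to all polynomials of degree less than $i$, and write $\psi_v(x)=\psi(v^\top x)$. The Hermite expansion gives $|\langle\psi_v,\psi_{v'}\rangle|\le\|\psi\|^2|v^\top v'|^i$. For $|f|\le1$ and independent uniform $v,v'$, the Cauchy--Schwarz inequality gives
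\begin{equation}\label{eq:sq}
\E_v\langle f,\psi_v\rangle^2=\big\langle f\otimes f,\ \E_v\,\psi_v\otimes\psi_v\big\rangle\le\big(\E_{v,v'}\langle\psi_v,\psi_{v'}\rangle^2\big)^{1/2}=O_{i,\psi}(d^{-i/2}).
\end{equation}

Let the oracle return the expectation under $\mathcal N(0,I)$ whenever this answer is valid. Fix the algorithm's random seed, and consider the queries it makes when it receives only these answers. Apply~\eqref{eq:sq} with $\psi=g-1$ and $i=j+1$. The probability that any of these answers is invalid is $O_j(d^{j/8}\cdot d^{j/4}\cdot d^{-(j+1)/2})=o(1)$.

Outside this event, the algorithm outputs a fixed classifier $f$. Its error on $P^v$ is $\frac12-\frac12\langle f,\psi_v\rangle$, where now $\psi(u)=\sign(u)g(u)$. This function is odd, so~\eqref{eq:sq} applies with $i=1$. The error therefore tends to $\frac12$ in probability.
\end{proof}

\restate{Example~\ref{ex:lower}}{\lowerText}

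\begin{proof}
An L-shaped region can be cut into two convex pieces in many ways. Let
\[
\Omega=\big([-1,\ell]\times[-1,0]\big)\cup\big([-1,0]\times[-1,\ell]\big),
\]
and let $X$ have density proportional to $e^{x_1+x_2}$ on $\Omega$. The normalizing constant is $\Theta(e^\ell)$. For $s\in[\frac12,2]$, let $P^s$ label $X$ by $\sign(X_1-sX_2)$.

The positive class is the first rectangle intersected with a halfplane, and the negative class is the second rectangle intersected with a halfplane. So both are log-concave. Each contains one arm of $\Omega$ outside the corner square $[-1,0]^2$. The two arms have equal mass, and each has more mass than the square, so each class has probability at least $\frac14$. We can take $\sigma=B=2\ell$, which gives $\kappa\le3\ell R$.

The points of $\Omega$ within distance $1/R$ of the line $x_1=sx_2$ lie in $[-1,5]^2$. They have area $O(1/R)$ and density $O(e^{-\ell})$. The model of norm $R$ with this boundary therefore has hinge loss at most $Ce^{-\ell}/R$.

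Both sequences start at $s=1$. One ends at $s=\frac12$ and the other at $s=2$. We take steps so small that each class changes by at most $\beta/2$ in total variation per step, so the gradual shift assumption holds. The law of $X$ never changes. The two targets assign opposite labels to a fixed wedge of the corner square, which has mass $\Omega(e^{-\ell})$. Every classifier thus has average error $\Omega(e^{-\ell})=\Omega(R\alpha^*)=\Omega(\kappa\alpha^*/\ell)$.
\end{proof}

\end{document}
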